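\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Heavy Tails and HAC-Based Predictive Ability Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the stable limit theorem of Frederiksen, Matsui and Pedersen (2026) for the sum and the sum of squares of a strongly mixing, infinite-variance time series. Under assumptions implied by theirs, the sum converges jointly with kernel estimators of the long-run variance. The bandwidth may be fixed, proportional to the sample size $n$, or any data-dependent sequence that diverges more slowly than $n$. The series may be a vector whose entries have different tail indices in $(0,2)$, the index one included, and further entries may have Gaussian limits. This solves a problem left open in their paper. With a diverging bandwidth of order $o(n)$, the Diebold--Mariano statistic has the same limit as a self-normalized sum of independent observations. We also obtain a valid subsampling test of superior predictive ability with entry-wise studentization.
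\end{abstract}

\section{Introduction}

In applied work, the test of Diebold and Mariano (1995) is computed from loss differentials $X_1,\dots,X_n$ as
\begin{equation}\label{DM}
T_n^{\mathrm{DM}}=\frac{\sum_{t=1}^nX_t}{\big(\sum_{s,t=1}^nK(|s-t|/q)(X_s-\overline X_n)(X_t-\overline X_n)\big)^{1/2}}.
\end{equation}
The denominator is a heteroskedasticity and autocorrelation consistent (HAC) estimator with kernel $K$. Its bandwidth $q$ grows with $n$ and is often chosen from the data (Andrews, 1991; Newey and West, 1994). The test for superior predictive ability (SPA) of Hansen (2005) takes the maximum of several studentized sums, each with its own denominator. When the variance is infinite, the denominators stay random in the limit, so both tests call for a joint limit theorem.

Frederiksen, Matsui and Pedersen (2026, Theorem 2.6), henceforth FMP, prove such a theorem for $\sum X_t$ and $\sum X_t^2$, suitably centered, under a single tail index $\kappa\in(0,1)\cup(1,2)$. This covers the denominator with no lags. They treat HAC denominators for first-order autoregressions with a fixed number of lags (their Proposition 2.10), although their simulations use a growing number. They state the case of entries with different tail indices as an open problem (their Section 4.2).

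We improve their theorem in three ways. \textit{First}, we control the cumulated sample autocovariances uniformly over all lags. This gives the joint limit of the sum and the HAC estimator for fixed bandwidths, for bandwidths proportional to $n$, and for all random bandwidths in between. No assumption is added to those of FMP. In the intermediate range, the limit of \eqref{DM} depends on the process through only two numbers, the tail index and a skewness parameter.

\textit{Second}, the theorem holds for vectors whose entries have arbitrary tail indices in $(0,2)$, each with its own normalization. The index one is allowed, and so are additional entries that obey a Gaussian central limit theorem (CLT). This answers the open problem.

\textit{Third}, we show that the limiting ratios have densities, unless every extremal cluster sums to zero. The continuity hypothesis in the subsampling theorem of FMP is therefore automatic outside this degenerate case. We use this to justify an entry-wise studentized SPA test.

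Apart from FMP, the closest work is Matsui, Mikosch and Wintenberger (2025b), on which FMP build. It gives joint limits of sums, maxima and $\ell^p$-norms under a common index $\kappa\neq1$, using the anti-clustering condition of Bartkiewicz et al.\ (2011). Davis and Mikosch (1998) treat sample autocovariances at fixed lags. Subsampling under heavy tails, with various normalizers, is studied by McElroy and Politis (2002), Jach et al.\ (2012), Bai et al.\ (2016) and, for forecast comparisons, Kim et al.\ (2021). For iid pairs, different indices and the independence of Gaussian and non-Gaussian limits go back to Resnick and Greenwood (1979). Our proof uses the separation of large and small values of Davis and Hsing (1995), the cluster convergence of Basrak, Planini\'c and Soulier (2018), and the quantile coupling in Rio (2017, Chapter 5). The main new ingredient is a bound for the small values that is uniform in the lag (Lemmas \ref{lem:small} and \ref{lem:max}).

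Section \ref{sec:limit} states the limit theory, and Section \ref{sec:crit} treats critical values. Appendix \ref{app:main} proves the main result, Theorem \ref{thm:main}. The remaining proofs are in Appendix \ref{app:rest}.

\subsection*{Notation}
For vectors and matrices, $|\cdot|$ is the largest absolute entry. We write $x\wedge y=\min(x,y)$ and $x^{\langle p\rangle}=\mathrm{sign}(x)|x|^p$. The maps $\tau_\eps(x)=\mathrm{sign}(x)(|x|\wedge\eps)$ and $\chi_\eps(x)=x-\tau_\eps(x)$ act entry-wise on vectors. The space $\ell_0$ consists of the sequences $z=(z_t)_{t\in\mathbb Z}$ in $\R^d$ that tend to zero, with the supremum norm, and $\|z\|_1=\sum_t|z_t|$. Finite blocks are embedded in $\ell_0$ by adding zeros. Stable laws may be degenerate. A studentized sum is set to zero if its variance estimate is not positive.

\section{Set-up and limit theory}\label{sec:limit}

\subsection{Set-up and assumptions}

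Let $(X_t,G_t)_{t\in\mathbb Z}$ be strictly stationary. The vector $X_t\in\R^d$ holds the heavy-tailed entries. The vector $G_t\in\R^{d'}$, which may be absent, holds the entries with Gaussian limits. The strong mixing coefficient $\alpha_k$ is the supremum of $|\mathrm{cov}(f_1,f_2)|$ over real functions $f_1$ of $(X_t,G_t)_{t\le0}$ and $f_2$ of $(X_t,G_t)_{t\ge k}$ that are bounded by one.

If $|X_{0,j}|$ has a regularly varying tail, there is an odd increasing homeomorphism $g_j$ of $\R$ with $g_j(x)\PP(|X_{0,j}|>x)\to1$ as $x\to\infty$. We use these maps to put the entries on a common scale, as is usual in multivariate extreme value theory; compare Pedersen and Wintenberger (2018).

\begin{assumption}\label{A1}
For $j=1,\dots,d$, the tail of $|X_{0,j}|$ is regularly varying with index $\kappa_j\in(0,2)$. The process $X_t^*=(g_j(X_{t,j}))_{j\le d}$ is regularly varying with index one. That is, $|X_0^*|$ has tail index one and, given $|X_0^*|>x$, the finite-dimensional laws of $(X_t^*/|X_0^*|)_t$ converge as $x\to\infty$ to those of a spectral tail process $\Theta$.
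\end{assumption}

Since $x\PP(|X^*_{0,j}|>x)\to1$, the limit $c_0=\lim_x x\PP(|X_0^*|>x)=1/\E|\Theta_{0,j}|$ exists and lies in $[1,d]$. The tail-balance coefficients of $X_{0,j}$ are $p_{j,\pm}=c_0\E[(\Theta_{0,j})_\pm]$. Choose $a_{n,j}$ with $n\PP(|X_{0,j}|>a_{n,j})\to1$, and put $Y_t=(X_{t,j}/a_{n,j})_{j\le d}$. Let $\psi(x)=x^2$ for $0\le x\le1$ and $\psi(x)=2x-1$ for $x>1$.

\begin{assumption}\label{A2}
There are integers $\ell_n\to\infty$ and $r_n$ with $\ell_n=o(r_n)$, $r_n=o(n)$ and $(n/r_n)\alpha_{\ell_n}\to0$, such that
\begin{gather}
\lim_{k\to\infty}\limsup_{n\to\infty}n\PP\Big(|Y_0|>\eps,\ \max_{k\le|t|\le r_n}|Y_t|>\eps\Big)=0,\qquad\eps>0,\label{AC}\\
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\frac n{r_n}\E\,\psi\Big(\sum_{t=1}^{r_n}|Y_{t,j}|\wedge\eps\Big)=0,\qquad j=1,\dots,d.\label{SV}
\end{gather}
\end{assumption}

\begin{assumption}\label{A3}
If $d'\ge1$, there are sequences $c_{n,j}$, regularly varying with index $1/2$, such that $N_n:=\big(c_{n,j}^{-1}\sum_{t=1}^n(G_{t,j}-\E G_{t,j})\big)_{j\le d'}\dto\mathrm N(0,\Sigma)$.
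\end{assumption}

The mixing rate is that of FMP, and \eqref{AC} is the anti-clustering condition of Davis and Hsing (1995). Assumption \ref{A3} only asks for a CLT for $G_t$ by itself. It covers the finite-variance case with $c_{n,j}=\sqrt n$, and also entries with tail index two that obey a CLT. In place of \eqref{AC}--\eqref{SV}, FMP assume, for $d=1$,
\begin{equation}\label{FMP}
\lim_{k\to\infty}\limsup_{n\to\infty}n\sum_{t=k}^{r_n}\E\big[(|Y_{0,j}|\wedge1)(|Y_{t,j}|\wedge1)\big]=0.
\end{equation}

\begin{proposition}\label{prop:compare}
Condition \eqref{SV} holds for every entry that satisfies \eqref{FMP} or has $\kappa_j<1$. For $d=1$ and $d'=0$, the assumptions of Theorem 2.6 of FMP imply Assumptions \ref{A1}--\ref{A3}.
\end{proposition}

\subsection{Limit theory for partial sums and HAC estimators}

Let $\mu_{n,j}$ equal $0$ if $\kappa_j<1$, $a_{n,j}\E\tau_1(Y_{0,j})$ if $\kappa_j=1$, and $\E X_{0,j}$ if $\kappa_j>1$. Put $Z_t=((X_{t,j}-\mu_{n,j})/a_{n,j})_{j\le d}$ and
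\[
\Gamma_n(m)=\sum_{\substack{1\le s,t\le n\\|s-t|\le m}}Z_sZ_t',\qquad
H_n(q)=\sum_{s,t=1}^nK\Big(\frac{|s-t|}q\Big)(Z_s-\overline Z_n)(Z_t-\overline Z_n)'.
\]
A \emph{kernel} is a function $K$ of bounded variation on $[0,\infty)$ with $K(0)=K(0+)=1$ and $K(\infty)=0$. The truncated, Bartlett, Parzen and quadratic spectral kernels all qualify.

To describe the limits, note that $\|\Theta\|_1<\infty$ a.s.\ (Lemma \ref{lem:cluster}). Define the extremal cluster process $Q$ and a measure $\nu$ on $\ell_0$ by
\[
Q_{t,j}=\Big(\frac{\Theta_{t,j}}{\|\Theta\|_1}\Big)^{\langle1/\kappa_j\rangle},\qquad
\nu(\cdot)=c_0\int_0^\infty\PP\big((y^{1/\kappa_j}Q_{t,j})_{t,j}\in\cdot\big)\,y^{-2}dy.
\]
Let $(U_i,z_i)_{i\ge1}$ be the points of a Poisson process on $[0,1]\times\ell_0$ with intensity $\mathrm{Leb}\times\nu$. Let $N\sim\mathrm N(0,\Sigma)$ be independent of it. Put
\[
J_i=\sum_tz_{i,t},\qquad\Gamma(m)=\sum_i\sum_{|s-t|\le m}z_{i,s}z_{i,t}',\qquad V=\sum_iJ_iJ_i',\qquad\sigma_j=\sum_tQ_{t,j}.
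\]
Finally, let $e_j(\eps)=(p_{j,+}-p_{j,-})\eps^{1-\kappa_j}/(1-\kappa_j)$ for $\kappa_j\ne1$ and $e_j(\eps)=(p_{j,+}-p_{j,-})\log\eps$ for $\kappa_j=1$, and define
\[
L^\eps(u)=\sum_{i:U_i\le u}\sum_t\chi_\eps(z_{i,t})+u\,e(\eps),\qquad u\in[0,1].
\]

\begin{proposition}\label{prop:limit}
Under Assumptions \ref{A1}--\ref{A2}, $\sum_i\|z_i\|_1^2<\infty$ a.s., and $L^\eps(1)$ has a limit $\xi$ in probability as $\eps\downarrow0$. The entry $\xi_j$ is $\kappa_j$-stable, and its L\'evy measure has right and left tails $c_0\E[(\sigma_j)_\pm^{\kappa_j}]x^{-\kappa_j}$. It is the sum of the $J_{i,j}$ if $\kappa_j<1$ and their compensated sum if $\kappa_j>1$. The variable $\Gamma(0)_{jj}$ is strictly positive and $\kappa_j/2$-stable. So is $V_{jj}$ if $\PP(\sigma_j\ne0)>0$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1}--\ref{A3}, the following limits hold jointly as $n\to\infty$, for any finite number of kernels and bandwidths.
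\begin{itemize}
\item[(a)] $\big(\sum_{t=1}^nZ_t,\,N_n,\,\Gamma_n(0),\Gamma_n(1),\dots\big)\dto\big(\xi,\,N,\,\Gamma(0),\Gamma(1),\dots\big)$.
\item[(b)] $\Gamma_n(r_n)\dto V$, and for all integers $m_n\le M_n$ with $m_n\to\infty$ and $M_n=o(n)$,
\[
\max_{m_n\le m\le M_n}|\Gamma_n(m)-\Gamma_n(r_n)|\pto0.
\]
\item[(c)] For fixed $q>0$, $H_n(q)\dto\sum_i\sum_{s,t}K(|s-t|/q)z_{i,s}z_{i,t}'$.
\item[(d)] For any random $\hat q_n>0$ with $\hat q_n\pto\infty$ and $\hat q_n/n\pto0$, $H_n(\hat q_n)\dto V$.
\item[(e)] If $K$ is continuous and $\hat q_n/n\pto b\in(0,\infty)$, then $H_n(\hat q_n)\dto\Omega_b$. Here $\Omega_b$ is the limit in probability, as $\eps\downarrow0$, of
\[
\Omega_b^\eps=\int_0^1\!\!\int_0^1K(|u-v|/b)\,d\widetilde L^\eps(u)\,d\widetilde L^\eps(v)',\qquad\widetilde L^\eps(u)=L^\eps(u)-uL^\eps(1).
\]
\end{itemize}
\end{theorem}

Theorem 2.6 of FMP is the convergence of $(\sum Z_t,\Gamma_n(0))$ in part (a) for $d=1$, $d'=0$ and $\kappa\ne1$. For general $d$ and $d'$, part (a) solves their open problem. The limits of the heavy-tailed entries may be dependent even when their indices differ, but they are always independent of the Gaussian limit.

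Part (b) says that the cumulated autocovariances are asymptotically constant over the whole range of lags between $O(1)$ and order $n$. For this reason, the bandwidth in (d) may depend on the data in any way. Part (e) is a heavy-tailed counterpart of the fixed-$b$ limit of Kiefer and Vogelsang (2005).

\begin{remark}
Conditions \eqref{AC}--\eqref{FMP} concern lags up to $r_n$ only. If $\kappa_j>1$, Jensen's inequality applied to \eqref{SV} forces $r_n=o(a_{n,j}^2/n)$. For $\kappa_j>18/11$, even the common bandwidth of order $n^{2/9}$ is therefore longer than $r_n$. At such lags, bounds on absolute values no longer suffice, and the proof has to use cancellation.
\end{remark}

\subsection{Limiting behavior of $T_n^{\mathrm{DM}}$}

Let $d=1$ and drop the index $j$. If $\PP(\sigma\ne0)>0$, the skewness parameter of $\xi$ is $\beta=\E[\sigma^{\langle\kappa\rangle}]/\E|\sigma|^\kappa$.

\begin{proposition}\label{prop:DM}
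Let Assumptions \ref{A1}--\ref{A2} hold with $\kappa\ne1$ and $\PP(\sigma\ne0)>0$, and let $\E X_0=0$ if $\kappa>1$. For every kernel and every bandwidth as in Theorem \ref{thm:main}(d),
\[
T_n^{\mathrm{DM}}\dto R_{\kappa,\beta}:=\xi/\sqrt V.
\]
The law of $R_{\kappa,\beta}$ depends only on $(\kappa,\beta)$. It is the limit law of $\sum X_t/(\sum X_t^2)^{1/2}$ for iid data with tail index $\kappa$ and tail-balance coefficients $(1\pm\beta)/2$, centered if $\kappa>1$. For fixed $\beta\ne0$ and $x>0$, $\PP(|R_{\kappa,\beta}|>x)\to1$ as $\kappa\downarrow1$.
\end{proposition}

The HAC correction thus reduces the problem to the family of laws studied by Logan et al.\ (1973). It does not repair normal critical values: the asymptotic rejection probability under the null can be arbitrarily close to one.

\subsection{Examples}

\begin{example}[Autoregressions]
FMP verify their assumptions for regularly varying AR(1) processes, stochastic recurrence equations and stochastic volatility models, so Theorem \ref{thm:main} applies to all of these. For an AR(1) process with coefficient $\varphi\in[0,1)$, the spectral tail process in their Proposition 2.8 gives $\beta=p_+-p_-$ and $V=\Gamma(0)(1+\varphi)/(1-\varphi)$. The limit in Proposition \ref{prop:DM} is then free of $\varphi$, unlike the limit without lags.\hfill$\blacklozenge$
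\end{example}

\begin{example}[Different loss functions]
Let a forecast error $\epsilon_t$ satisfy the assumptions of FMP with index $\kappa$, and let $X_t=(\epsilon_t,|\epsilon_t|^p)'$ with $p>1$. The indices are $\kappa$ and $\kappa/p$. We may take $X^*_{t,2}=|X^*_{t,1}|$ and $Y_{t,2}=|Y_{t,1}|^p$. Since $|y|^p\wedge\eps\le|y|\wedge\eps^{1/p}$ for $\eps\le1$, Assumptions \ref{A1}--\ref{A2} hold. Both entries of the limit are driven by the same Poisson points.\hfill$\blacklozenge$
\end{example}

\section{Critical value construction}\label{sec:crit}

Subsampling requires a continuous limit law. FMP assume this in their Theorem 3.2, and verify it for AR(1) processes by a result of Matsui et al.\ (2025a). It holds for every cluster process that does not sum to zero almost surely.

\begin{proposition}\label{prop:density}
Under Assumptions \ref{A1}--\ref{A2}, if $\PP(\sigma_j\ne0)>0$, then $\xi_j/\Gamma(0)_{jj}^{1/2}$ and $\xi_j/V_{jj}^{1/2}$ have Lebesgue densities.
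\end{proposition}

Now let $\Delta_t=(X_t',G_t')'$ collect the loss differentials between a benchmark forecast and $d+d'$ competitors. The hypothesis is $\mathsf H_{\mathrm{SPA}}$: $\E\Delta_{0,j}\le0$ for all $j$. For each $j$, let $s_{n,j}$ be either $(\sum_t\Delta_{t,j}^2)^{1/2}$ or the denominator in \eqref{DM} computed from $(\Delta_{t,j})_{t\le n}$. In the second case the bandwidth is a function of the sample that satisfies the conditions of Theorem \ref{thm:main}(d). Define
\[
T_{n,j}=s_{n,j}^{-1}\sum_{t=1}^n\Delta_{t,j},\qquad T_n^{\mathrm{SPA}}=\max\Big\{0,\max_jT_{n,j}\Big\}.
\]
We use the standard subsampling scheme of Politis, Romano and Wolf (1999).

\begin{algorithm}\label{algo}
Fix a level $\eta\in(0,1)$ and a block length $b_n$. Compute the statistic $T_{b_n}^{\mathrm{SPA}}$, including its bandwidths, on each of the $n-b_n+1$ stretches of $b_n$ consecutive observations. Let $C_n$ be the $(1-\eta)$-quantile of these values. Reject $\mathsf H_{\mathrm{SPA}}$ if $T_n^{\mathrm{SPA}}>C_n$.
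\end{algorithm}

\begin{theorem}\label{thm:SPA}
Let Assumptions \ref{A1}--\ref{A3} hold, with $\kappa_j\in(1,2)$ and $\PP(\sigma_j\ne0)>0$ for each entry of $X_t$. For each entry of $G_t$, suppose that its Gaussian limit is non-degenerate and that $s_{n,j}/c_{n,j}$ tends in probability to a positive constant. Let $b_n\to\infty$ and $b_n=o(n)$.
\begin{itemize}
\item[(1)] The ratios $s_{n,j}^{-1}\sum_t(\Delta_{t,j}-\E\Delta_{t,j})$ converge jointly in law to variables $R_j$ that have densities.
\item[(2)] Under $\mathsf H_{\mathrm{SPA}}$, $T_n^{\mathrm{SPA}}\dto T:=\max\{0,\max_{j:\E\Delta_{0,j}=0}R_j\}$, and the rejection probability of Algorithm \ref{algo} tends to $\min\{\eta,\PP(T>0)\}$.
\item[(3)] If $\E\Delta_{0,j}>0$ for some $j$, the rejection probability tends to one.
\end{itemize}
\end{theorem}

The user does not need to know which entries are heavy-tailed. The condition on $s_{n,j}$ for the entries of $G_t$ is the classical one. Under finite variance and $c_{n,j}=\sqrt n$, it follows from the ergodic theorem when no lags are used. Sufficient conditions for HAC denominators are given by Andrews (1991).

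\section{Conclusion}

The assumptions that FMP use for sums and sums of squares also determine the limit of the HAC-studentized statistic used in practice. The theory extends to forecast comparisons whose loss differentials have different tail indices, and subsampling remains valid there. We have kept the mixing rate of FMP, and we obtain no rates of convergence.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andrews, D. W. K. (1991): ``Heteroskedasticity and autocorrelation consistent covariance matrix estimation,'' \emph{Econometrica}, 59, 817--858.

Bai, S., M. S. Taqqu, and T. Zhang (2016): ``A unified approach to self-normalized block sampling,'' \emph{Stoch. Process. Appl.}, 126, 2465--2493.

Bartkiewicz, K., A. Jakubowski, T. Mikosch, and O. Wintenberger (2011): ``Stable limits for sums of dependent infinite variance random variables,'' \emph{Probab. Theory Relat. Fields}, 150, 337--372.

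Basrak, B., H. Planini\'c, and P. Soulier (2018): ``An invariance principle for sums and record times of regularly varying stationary sequences,'' \emph{Probab. Theory Relat. Fields}, 172, 869--914.

Basrak, B. and J. Segers (2009): ``Regularly varying multivariate time series,'' \emph{Stoch. Process. Appl.}, 119, 1055--1080.

Billingsley, P. (1999): \emph{Convergence of Probability Measures}, 2nd ed., Wiley.

Buritic\'a, G., N. Meyer, T. Mikosch, and O. Wintenberger (2021): ``Some variations on the extremal index,'' \emph{Zap. Nauchn. Semin. POMI}, 501, 52--77.

Davis, R. A. and T. Hsing (1995): ``Point process and partial sum convergence for weakly dependent random variables with infinite variance,'' \emph{Ann. Probab.}, 23, 879--917.

Davis, R. A. and T. Mikosch (1998): ``The sample autocorrelations of heavy-tailed processes with applications to ARCH,'' \emph{Ann. Statist.}, 26, 2049--2080.

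Diebold, F. X. and R. S. Mariano (1995): ``Comparing predictive accuracy,'' \emph{J. Bus. Econom. Statist.}, 13, 253--263.

Frederiksen, J. F., M. Matsui, and R. S. Pedersen (2026): ``Heavy tails and predictive ability testing,'' arXiv:2605.16866.

Hansen, P. R. (2005): ``A test for superior predictive ability,'' \emph{J. Bus. Econom. Statist.}, 23, 365--380.

Jach, A., T. McElroy, and D. N. Politis (2012): ``Subsampling inference for the mean of heavy-tailed long-memory time series,'' \emph{J. Time Ser. Anal.}, 33, 96--111.

Jan{\ss}en, A. (2019): ``Spectral tail processes and max-stable approximations of multivariate regularly varying time series,'' \emph{Stoch. Process. Appl.}, 129, 1993--2009.

Kiefer, N. M. and T. J. Vogelsang (2005): ``A new asymptotic theory for heteroskedasticity-autocorrelation robust tests,'' \emph{Econometric Theory}, 21, 1130--1164.

Kim, J., N. Meddahi, and M. Yamashita (2021): ``Forecast comparison tests under fat-tails,'' working paper.

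Logan, B. F., C. L. Mallows, S. O. Rice, and L. A. Shepp (1973): ``Limit distributions of self-normalized sums,'' \emph{Ann. Probab.}, 1, 788--809.

Matsui, M., T. Mikosch, and O. Wintenberger (2025a): ``Moments for self-normalized partial sums,'' \emph{Stoch. Process. Appl.}, 104810.

Matsui, M., T. Mikosch, and O. Wintenberger (2025b): ``Self-normalized partial sums of heavy-tailed time series,'' \emph{Stoch. Process. Appl.}, 190, 104729.

McElroy, T. and D. N. Politis (2002): ``Robust inference for the mean in the presence of serial correlation and heavy-tailed distributions,'' \emph{Econometric Theory}, 18, 1019--1039.

Newey, W. K. and K. D. West (1994): ``Automatic lag selection in covariance matrix estimation,'' \emph{Rev. Econ. Stud.}, 61, 631--653.

Pedersen, R. S. and O. Wintenberger (2018): ``On the tail behavior of a class of multivariate conditionally heteroskedastic processes,'' \emph{Extremes}, 21, 261--284.

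Politis, D. N., J. P. Romano, and M. Wolf (1999): \emph{Subsampling}, Springer.

Resnick, S. and P. Greenwood (1979): ``A bivariate stable characterization and domains of attraction,'' \emph{J. Multivariate Anal.}, 9, 206--221.

Rio, E. (2017): \emph{Asymptotic Theory of Weakly Dependent Random Processes}, Springer.
\par}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $r=r_n$, $\ell=\ell_n$ and $k_n=\lfloor n/r\rfloor$. Let $I_i=\{(i-1)r+1,\dots,ir\}$ and $\mathbf Y_i=(Y_t)_{t\in I_i}$ for $i\le k_n$. The function $\psi$ is convex and increasing, and $\psi(cx)\le c^2\psi(x)$ for $c\ge1$. Hence $\psi(x_1+\dots+x_h)\le h\sum_i\psi(x_i)$, and \eqref{SV} gives
\begin{equation}\label{omega}
\omega(\eps):=\limsup_{n\to\infty}k_n\E\,\psi\Big(\sum_{t=1}^r|Y_t|\wedge\eps\Big)\to0,\qquad\eps\downarrow0.
\end{equation}

For sequences $x,y$ indexed by $1,\dots,n$, define
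\[
\ip xy_m=\sum_{|s-t|\le m}x_sy_t',\qquad\|x\|_*=\max_{a\le b}\Big|\sum_{t=a}^bx_t\Big|,\qquad x_t^\circ=x_t-\overline x_n.
\]
Summing first over $t$ gives
\begin{equation}\label{bil}
|\ip xy_m|\le\|x\|_1\|y\|_*.
\end{equation}
For the constant sequence $1$, summing along diagonals and using \eqref{bil} gives $|\ip1y_m|\le\min\{2m+1,n\}\|y\|_*$. Since $|\overline x_n|\le\|x\|_*/n$, it follows that
\begin{equation}\label{demean}
|\ip{x^\circ}{y^\circ}_m-\ip xy_m|\le3\min\{(2m+1)/n,1\}\,\|x\|_*\|y\|_*.
\end{equation}
Summation by parts gives
\begin{equation}\label{abel}
H_n(q)=\sum_{m\ge0}\lambda_m(q)\ip{Z^\circ}{Z^\circ}_m,\qquad\lambda_m(q)=K\Big(\frac mq\Big)-K\Big(\frac{m+1}q\Big).
\end{equation}
Here $\sum_m\lambda_m(q)=1$, and $\sum_m|\lambda_m(q)|$ is at most the total variation of $K$.

For $\eps>0$, decompose $Z=Z^\eps+W^\eps$, where
\[
Z_t^\eps=\chi_\eps(Y_t)+e_n(\eps),\qquad W_t^\eps=\tau_\eps(Y_t)-\E\tau_\eps(Y_t),\qquad e_{n,j}(\eps)=\E\tau_\eps(Y_{0,j})-\frac{\mu_{n,j}}{a_{n,j}}.
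\]
The number $ne_{n,j}(\eps)$ is the oriented integral of $n\PP(Y_{0,j}>x)-n\PP(Y_{0,j}<-x)$ from $0$, $1$ or $\infty$ to $\eps$, according as $\kappa_j<1$, $\kappa_j=1$ or $\kappa_j>1$. By regular variation and Karamata's theorem, $ne_n(\eps)\to e(\eps)$. Call $t$ an \emph{exceedance} if $|Y_t|>\eps$. The number of exceedances up to time $n$ and $\max_{t\le n}|Y_t|$ are both $O_\PP(1)$. Hence $\|Z^\eps\|_1=O_\PP(1)$ for fixed $\eps$.

The theorem rests on three statements. The first removes the small values: for every $\eta>0$,
\begin{equation}\label{step1}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\PP\Big(\|Z-Z^\eps\|_*+\max_{m\ge0}|\ip ZZ_m-\ip{Z^\eps}{Z^\eps}_m|>\eta\Big)=0.
\end{equation}

The second reduces the large values to blocks. For $0\le m\le\infty$, let $F_m^\eps(z)=\sum_{|s-t|\le m}\chi_\eps(z_s)\chi_\eps(z_t)'$. For fixed $\eps$ and fixed $h\ge0$, and for $m_n,M_n$ as in (b),
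\begin{equation}\label{step2}
\Big|\ip{Z^\eps}{Z^\eps}_h-\sum_{i\le k_n}F_h^\eps(\mathbf Y_i)\Big|+\max_{m_n\le m\le M_n}\Big|\ip{Z^\eps}{Z^\eps}_m-\sum_{i\le k_n}F_\infty^\eps(\mathbf Y_i)\Big|\pto0.
\end{equation}

The third gives the limit of sums over blocks. Call $F:[0,1]\times\ell_0\to\R$ \emph{admissible} if it is constant in $u$ on each of finitely many intervals partitioning $[0,1]$, and each $F(u,\cdot)$ is continuous, is shift-invariant, vanishes at $0$, and depends on $z$ only through $(\chi_\eps(z_t))_t$ for some $\eps>0$. For admissible $F$,
\begin{equation}\label{step3}
\Big(\sum_{i\le k_n}F(i/k_n,\mathbf Y_i),\,N_n\Big)\dto\Big(\sum_iF(U_i,z_i),\,N\Big).
\end{equation}

\medskip\noindent\textit{Proof of (a)--(e) from \eqref{step1}--\eqref{step3}:}
Since $\chi_\eps=\chi_{\eps-\eps'}\circ\chi_{\eps'}$ for $\eps'<\eps$, the admissible functions form a vector space. By the Cram\'er--Wold device, \eqref{step3} holds jointly for finitely many of them. We apply it to the entries of $F_m^\eps$ and of $\one\{u\le u_0\}\sum_t\chi_\eps(z_t)$. With probability tending to one, a given set of $O(r)$ times contains no exceedance. Using also \eqref{step2}, we obtain
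\begin{equation}\label{fixed}
\sum_{t\le nu}Z_t^\eps\dto L^\eps(u),\qquad\ip{Z^\eps}{Z^\eps}_h\dto\sum_iF_h^\eps(z_i),\qquad\ip{Z^\eps}{Z^\eps}_r\dto\sum_iF_\infty^\eps(z_i),
\end{equation}
jointly with $N_n\dto N$ and over finitely many $u$, $h$ and $\eps$. Let $\eps\downarrow0$. By Proposition \ref{prop:limit} and dominated convergence, $L^\eps(1)\pto\xi$, and the other two limits in \eqref{fixed} tend a.s.\ to $\Gamma(h)$ and $V$. By \eqref{step1} and Billingsley (1999, Theorem 3.2), part (a) and the first claim of (b) follow. For the second claim, enlarge $[m_n,M_n]$ so that it contains $r$, and combine \eqref{step1} with \eqref{step2}.

By \eqref{bil} and \eqref{step1}, both $\|Z\|_*$ and $\max_m|\Gamma_n(m)|$ are $O_\PP(1)$. By \eqref{demean},
\[
\max_m|\ip{Z^\circ}{Z^\circ}_m|=O_\PP(1),\qquad\max_{m\le M_n}|\ip{Z^\circ}{Z^\circ}_m-\Gamma_n(m)|\pto0.
\]
Part (c) now follows from (a) by truncating the series in \eqref{abel}.

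For (d), choose deterministic $m_n\to\infty$ and $M_n=o(n)$ with $m_n/\hat q_n\pto0$ and $M_n/\hat q_n\pto\infty$. The sum of $|\lambda_m(\hat q_n)|$ over $m\notin[m_n,M_n]$ is at most the variation of $K$ on $[0,m_n/\hat q_n]$ plus its variation on $[M_n/\hat q_n,\infty)$. This tends to zero in probability. Hence \eqref{abel} and (b) give $H_n(\hat q_n)-\Gamma_n(r)\pto0$.

For (e), let $H_n^\eps$ be $H_n$ computed from $Z^\eps$. Apply \eqref{demean} to the pairs $(Z-Z^\eps,Z)$ and $(Z^\eps,Z-Z^\eps)$. Together with \eqref{abel} and \eqref{step1}, this gives
\begin{equation}\label{Happrox}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\PP\big(\sup\nolimits_q|H_n(q)-H_n^\eps(q)|>\eta\big)=0,\qquad\eta>0.
\end{equation}
Split $(0,1]$ into $P$ equal cells. Replace $K(|s-t|/\hat q_n)$ by $K(|h-h'|/(Pb))$ when $s/n$ and $t/n$ lie in cells $h$ and $h'$. This changes $H_n^\eps(\hat q_n)$ by at most $4\|Z^\eps\|_1^2$ times the largest change in a weight. As $K$ is uniformly continuous, the change vanishes in probability as $n\to\infty$ and then $P\to\infty$. The modified form is a fixed quadratic function of the cell sums of $(Z^\eps)^\circ$. By \eqref{fixed}, it converges in law to the same function of the increments of $\widetilde L^\eps$. That function tends to $\Omega_b^\eps$ as $P\to\infty$, because $\widetilde L^\eps$ has bounded variation.

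Thus $H_n^\eps(\hat q_n)\dto\Omega_b^\eps$, jointly with \eqref{fixed} and over finitely many $\eps$. Apply this to two values of $\eps$. By \eqref{Happrox} and the portmanteau theorem, $\Omega_b^\eps$ is Cauchy in probability as $\eps\downarrow0$. So $\Omega_b$ exists, and (e) follows from \eqref{Happrox}, jointly with the other limits.

\medskip\noindent\textit{Proof of \eqref{step1}:}
The matrices involved are symmetric. By polarization, we may replace every vector sequence by its inner product with a fixed $v$ satisfying $\sum_j|v_j|\le1$. Let $\eps'<\eps$. Then $W^\eps$ and $W^\eps-W^{\eps'}$ are both of the form treated in Lemma \ref{lem:small} at level $\eps$. In particular, that lemma handles $\|Z-Z^\eps\|_*$. Since $Z^{\eps'}=Z^\eps+(W^\eps-W^{\eps'})$,
\[
\ip ZZ_m-\ip{Z^{\eps'}}{Z^{\eps'}}_m=2\ip{Z^\eps}{W^{\eps'}}_m+\ip{W^\eps}{W^\eps}_m-\ip{W^\eps-W^{\eps'}}{W^\eps-W^{\eps'}}_m.
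\]
By \eqref{bil}, the first term is at most $2\|Z^\eps\|_1\|W^{\eps'}\|_*$ in absolute value. For fixed $\eps$, this vanishes in probability as $n\to\infty$ and then $\eps'\downarrow0$, by Lemma \ref{lem:small} at level $\eps'$. By the same lemma, the maxima over $m$ of the other two terms vanish in probability as $n\to\infty$ and then $\eps\downarrow0$, uniformly in $\eps'<\eps$. Letting $n\to\infty$, $\eps'\downarrow0$ and $\eps\downarrow0$, in this order, proves \eqref{step1}.

\medskip\noindent\textit{Proof of \eqref{step2}:}
Let $B_t=\chi_\eps(Y_t)$. Then
\[
|\ip{Z^\eps}{Z^\eps}_m-\ip BB_m|\le(2m+1)|e_n(\eps)|\big(2\|B\|_1+n|e_n(\eps)|\big),
\]
which is $o_\PP(1)$ uniformly in $m\le M_n$. Put $\pi_n=\PP(|Y_0|>\eps)=O(1/n)$, and let $I_i^-$ be $I_i$ without its last $\ell$ points. Consider three events.
\begin{itemize}
\item[(i)] Some exceedance $t\le n$ lies outside $\bigcup_iI_i^-$. This has probability at most $(k_n\ell+r)\pi_n\to0$.
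\item[(ii)] Two exceedances in the same block are more than $m_n$ apart. This has probability at most $n\PP(|Y_0|>\eps,\max_{m_n\le t\le r}|Y_t|>\eps)$, which tends to zero by \eqref{AC}.
\item[(iii)] For some $i$, both $I_i^-$ and $(ir,ir+M_n]$ contain an exceedance. This has probability at most $k_n(rM_n\pi_n^2+\alpha_\ell)\to0$.
\end{itemize}
Outside these events, exceedances in the same block are at most $m_n$ apart, and exceedances in different blocks are more than $M_n$ apart. Then $\ip BB_m=\sum_iF_m^\eps(\mathbf Y_i)$ for all $m\le M_n$, and $F_m^\eps(\mathbf Y_i)=F_\infty^\eps(\mathbf Y_i)$ for $m\ge m_n$. This proves \eqref{step2}.

\medskip\noindent\textit{Proof of \eqref{step3}:}
Let $f_i=F(i/k_n,(Y_t)_{t\in I_i^-})$ and $\Xi_n=\sum_if_i$. Outside the event (i) above, $\Xi_n$ equals the sum in \eqref{step3}. For complex functions bounded by one, the covariance bound in the definition of $\alpha_\ell$ holds with a factor four. Removing one factor at a time gives
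\[
\Big|\E e^{\mathrm i\Xi_n}-\prod_i\E e^{\mathrm if_i}\Big|\le4k_n\alpha_\ell\to0.
\]
Replacing each $I_i^-$ by $I_i$ changes the product by at most $2k_n\ell\pi_n\to0$. By Lemma \ref{lem:cluster}, $k_n\E[e^{\mathrm iF(u,\mathbf Y_1)}-1]\to\int(e^{\mathrm iF(u,z)}-1)\nu(dz)$ for each of the finitely many functions $F(u,\cdot)$. Hence
\[
\E e^{\mathrm i\Xi_n}\to\exp\Big(\int_0^1\!\!\int(e^{\mathrm iF(u,z)}-1)\,\nu(dz)\,du\Big)=\E\exp\Big(\mathrm i\sum_iF(U_i,z_i)\Big).
\]
Multiples of $F$ are admissible, so this identifies the limit law of $\Xi_n$.

It remains to prove asymptotic independence from $v'N_n$ for a fixed vector $v$. Divide the blocks into $P$ consecutive groups of $k_n/P+O(1)$ blocks. Let $\Xi_{n,h}$ be the sum of the $f_i$ in group $h$. Let $N_{n,h}$ be the part of $v'N_n$ that comes from the times in group $h$, except the last $\ell$. By stationarity and Assumption \ref{A3}, $N_{n,h}\dto\mathrm N(0,v'\Sigma v/P)$, and any stretch of length $o(n)$ contributes $o_\PP(1)$ to $N_n$. So $v'N_n-\sum_hN_{n,h}\pto0$.

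The pairs $(\Xi_{n,h},N_{n,h})$ are separated by gaps of length $\ell$. Up to $o(1)$, each of the three expectations on the left below therefore factorizes over $h$. By H\"older's inequality,
\begin{align*}
\big|\E e^{\mathrm i(\Xi_n+v'N_n)}-\E e^{\mathrm i\Xi_n}\E e^{\mathrm iv'N_n}\big|
&\le\sum_{h=1}^P\big|\E\big[(e^{\mathrm i\Xi_{n,h}}-1)(e^{\mathrm iN_{n,h}}-\E e^{\mathrm iN_{n,h}})\big]\big|+o(1)\\
&\le4\sum_{h=1}^P\PP(\Xi_{n,h}\ne0)^{3/4}\big(\E|e^{\mathrm iN_{n,h}}-1|^4\big)^{1/4}+o(1).
\end{align*}
The event $\Xi_{n,h}\ne0$ requires an exceedance in group $h$. The upper limit of the right side is thus at most $CP\cdot P^{-3/4}P^{-1/2}$, with $C$ free of $P$. Letting $P\to\infty$ proves \eqref{step3} and the theorem.\hfill$\square$

\begin{lemma}\label{lem:small}
Let Assumption \ref{A2} hold. Let $\mathcal F_\eps$ be the class of measurable $f:\R^d\to\R$ with $|f(y)|\le|y|\wedge\eps$, and put $w_t=f(Y_t)-\E f(Y_t)$ for $1\le t\le n$. For every $\eta>0$,
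\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\sup_{f\in\mathcal F_\eps}\PP\Big(\|w\|_*+\max_{m\ge0}|\ip ww_m|>\eta\Big)=0.
\]
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{lem:small}:}
Call a quantity \emph{negligible} if it vanishes in the sense of the lemma.

\textit{Creating gaps.} For $a=0,1,2$, let $w^a_t=w_t\one\{\lceil t/r\rceil\equiv a\bmod3\}$. Then $w=w^0+w^1+w^2$ and
\[
\ip ww_m=\sum_{a<b}\ip{w^a+w^b}{w^a+w^b}_m-\sum_a\ip{w^a}{w^a}_m.
\]
It suffices to treat each of the six sequences $x=w^a$ and $x=w^a+w^b$. Any two residues modulo three are cyclically adjacent. For large $n$, $x$ is therefore the restriction of $w$ to the union of the sets
\[
E_i=(E+3ri)\cap\{1,\dots,n\},\qquad i=1,\dots,k_n,
\]
where $E$ is an interval of $r$ or $2r$ integers. Some $E_i$ are empty, and distinct ones are more than $r$ apart.

\textit{Reduction to block sums.} Let $D_i=\sum_{t\in E_i}w_t$, $A_i=\sum_{t\in E_i}|w_t|$ and $A=\sum_{t=1}^r|Y_t|\wedge\eps$. The variable $A_i$ is at most $2\E A$ plus the sum of two variables distributed as $A$. By the properties of $\psi$ and Jensen's inequality,
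\[
\E\psi(A_i)\le16\,\E\psi(A)=:\delta/k_n.
\]
By \eqref{omega}, $\limsup_n\delta=16\omega(\eps)\to0$, so we may assume $\delta\le1$. We have $\PP(\max_iA_i>1)\le\delta$ and $\E\sum_iA_i^2\one\{A_i\le1\}\le\delta$. Hence $\sum_iA_i^2$ is negligible.

Let $p=\lfloor m/(3r)\rfloor$, $s\in E_i$ and $t\in E_j$. Then $|s-t|\le m$ if $|i-j|\le p-1$, and $|s-t|>m$ if $|i-j|\ge p+2$. Consequently,
\[
|\ip xx_m-\ip DD_p|\le\sum_{|i-j|\in\{p,p+1\}}A_iA_j\le4\sum_iA_i^2,\qquad\|x\|_*\le\|D\|_*+2\max_iA_i.
\]
It remains to show that $\|D\|_*$ and $\max_p|\ip DD_p|$ are negligible.

\textit{Coupling.} Let $\widetilde D_i=D_i\one\{A_i\le1\}-\E[D_i\one\{A_i\le1\}]$. Then $|\widetilde D_i|\le2$ and $\E\widetilde D_i^2\le\delta/k_n$. Since $\E D_i=0$, also $\E\|D-\widetilde D\|_1\le2\sum_i\E[A_i\one\{A_i>1\}]\le2\delta$.

We now use the conditional quantile coupling (Rio, 2017, Chapter 5). Take iid uniform variables $\upsilon_i$, independent of the data. Let $\mathcal G_i$ be generated by $\upsilon_1,\dots,\upsilon_{i-1}$ and by the data up to the right end of $E+3r(i-1)$. Let $\Phi_i$ be the conditional distribution function of $\widetilde D_i$ given $\mathcal G_i$, and let $\overline\Phi_i$ be the unconditional one. The variable
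\[
\upsilon_i^*=(1-\upsilon_i)\Phi_i(\widetilde D_i-)+\upsilon_i\Phi_i(\widetilde D_i)
\]
is uniform, independent of $\mathcal G_i$ and $\mathcal G_{i+1}$-measurable, and $\widetilde D_i=\Phi_i^{-1}(\upsilon_i^*)$ a.s. So the variables $D_i^*=\overline\Phi_i^{-1}(\upsilon_i^*)$ are independent, and $D_i^*$ has the law of $\widetilde D_i$. Moreover,
\[
\E|\widetilde D_i-D_i^*|=\int_{-2}^2\E|\Phi_i(y)-\overline\Phi_i(y)|\,dy\le4\alpha_r.
\]
The last bound holds because the integrand is the covariance of $\one\{\widetilde D_i\le y\}$ with $\mathrm{sign}(\Phi_i(y)-\overline\Phi_i(y))$, which is a function of the earlier data alone. Thus $\E\|D-D^*\|_1\le2\delta+4k_n\alpha_\ell$, and $\|D-D^*\|_1$ is negligible.

The quantity $\|D^*\|_*$ is negligible by Kolmogorov's inequality, and $\sum_i(D_i^*)^2$ is negligible by Markov's inequality. By Lemma \ref{lem:max}, so is $\max_p|\ip{D^*}{D^*}_p|$. Finally, $\|D\|_*\le\|D^*\|_*+\|D-D^*\|_1$, and \eqref{bil} gives
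\[
\max_p|\ip DD_p-\ip{D^*}{D^*}_p|\le\|D-D^*\|_1\big(\|D\|_*+\|D^*\|_*\big).
\]
This proves the lemma.\hfill$\square$

\begin{lemma}\label{lem:max}
Let $D_1,\dots,D_k$ be independent and centered, with $|D_i|\le2$ and $\E D_i^2\le\delta/k$ for some $\delta\le1$. Put $S_p=\sum_{1\le j-i\le p}D_iD_j$. There is an absolute constant $C$ such that
\[
\PP\Big(\max_{p\le k}|S_p|>\eta\Big)\le C(\delta^2\eta^{-2}+\delta^3\eta^{-4}),\qquad\eta>0.
\]
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{lem:max}:}
Let $0\le p\le p'\le p''\le k$ and $\lambda=(p''-p)/k$. We claim that
\begin{equation}\label{four}
\E\big[(S_{p'}-S_p)^2(S_{p''}-S_{p'})^2\big]\le C\delta^3\lambda^2.
\end{equation}
Each term in the expansion is indexed by four pairs $\{i,j\}$, which we view as the edges of a multigraph. Two edges have length $|i-j|$ in $(p,p']$ and two have length in $(p',p'']$. Let $v$ be the number of vertices and $c$ the number of connected components.

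The term vanishes unless every vertex has degree at least two. In that case $v\le4$, and the term is at most $2^8(\delta/k)^v$ in absolute value. The two ranges of lengths are disjoint, so the four edges are not all equal and $v\ge3$. Every component has at least two vertices, so either $c=1$, or $c=2$ and $v=4$. In both cases $v-c\ge2$.

There is a bounded number of patterns of coincidences among the eight indices. Each pattern occurs at most $k^c(2\lambda k)^{v-c}$ times, as one sees by placing one vertex of each component and then following a spanning tree. Its contribution is at most $C\delta^v\lambda^{v-c}\le C\delta^3\lambda^2$. This proves \eqref{four}.

We use the following case of Billingsley (1999, Theorem 10.1). Suppose that $S_0=0$ and
\[
\PP\big(|S_{p'}-S_p|\wedge|S_{p''}-S_{p'}|\ge x\big)\le B\,x^{-4}\big((p''-p)/k\big)^2
\]
for all $x>0$ and $p\le p'\le p''$. Then $\PP(\max_p|S_p|\wedge|S_k-S_p|\ge x)\le CBx^{-4}$. By \eqref{four}, this applies with $B=C\delta^3$. Since $|S_p|\le|S_p|\wedge|S_k-S_p|+|S_k|$ and $\E S_k^2\le\delta^2$, the lemma follows.\hfill$\square$

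\begin{lemma}\label{lem:cluster}
Under Assumptions \ref{A1}--\ref{A2}, $\|\Theta\|_1<\infty$ a.s., and $k_n\E F(\mathbf Y_1)\to\int F\,d\nu$ for every bounded, continuous, shift-invariant $F$ on $\ell_0$ that vanishes near $0$. Moreover,
\begin{equation}\label{intensity}
\int\sum_t\one\{\pm z_{t,j}>x\}\,\nu(dz)=p_{j,\pm}\,x^{-\kappa_j},\qquad x>0.
\end{equation}
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{lem:cluster}:}
Define $\Pi_n(x)_{t,j}=g_j^{-1}(nx_{t,j})/a_{n,j}$ and $\Pi(x)_{t,j}=x_{t,j}^{\langle1/\kappa_j\rangle}$, so that $Y=\Pi_n(X^*/n)$. By regular variation and monotonicity, $\Pi_n\to\Pi$ uniformly on bounded sets. Hence \eqref{AC} implies
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{k\le|t|\le r}|X_t^*|>un\ \Big|\ |X_0^*|>un\Big)=0,\qquad u>0.
\]
For a regularly varying process with index one, this condition has two known consequences. First, $\Theta_t\to0$ a.s.\ (Basrak and Segers, 2009, Proposition 4.2), and hence $\|\Theta\|_1<\infty$ a.s.\ (Jan{\ss}en, 2019). Second, for every $F$ as in the lemma,
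\[
k_n\E F\big(n^{-1}(X_1^*,\dots,X_r^*)\big)\to c_0\int_0^\infty\E F(y\Theta/\|\Theta\|_1)\,y^{-2}dy.
\]
This is Lemma 3.3 of Basrak et al.\ (2018), with the limit written in the normalization of Buritic\'a et al.\ (2021); see also Matsui et al.\ (2025b, Section 2.3).

The functions $F\circ\Pi_n$ are uniformly bounded, vanish on a fixed ball for large $n$, and satisfy $F(\Pi_n(x_n))\to F(\Pi(x))$ whenever $x_n\to x$. The extended continuous mapping theorem on $\ell_0$ modulo shifts now gives $k_n\E F(\mathbf Y_1)\to\int F\,d\nu$.

For $f\ge0$ homogeneous of degree one, the time-change formula (Basrak and Segers, 2009, Theorem 3.1) states that $\E[f(\Theta)\one\{\Theta_t\ne0\}]=\E[f((\Theta_{s-t})_s)\one\{\Theta_{-t}\ne0\}]$. Take $f(x)=(x_{t,j})_\pm|x_0|/\|x\|_1$ and sum over $t$. This gives $\sum_t\E[(Q_{t,j})_\pm^{\kappa_j}]=\E[(\Theta_{0,j})_\pm]$, which is \eqref{intensity} after multiplication by $c_0x^{-\kappa_j}$.\hfill$\square$

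\section{Additional proofs}\label{app:rest}

\noindent\textbf{Proof of Proposition \ref{prop:compare}:}
Since $\psi(x)\le x^2$, for every $k$,
\[
\frac nr\E\,\psi\Big(\sum_{t=1}^r|Y_{t,j}|\wedge\eps\Big)\le2kn\E(|Y_{0,j}|\wedge\eps)^2+2n\sum_{t=k}^r\E\big[(|Y_{0,j}|\wedge1)(|Y_{t,j}|\wedge1)\big],\qquad\eps\le1.
\]
By Karamata's theorem, $n\E(|Y_{0,j}|\wedge\eps)^2\to2\eps^{2-\kappa_j}/(2-\kappa_j)$. Letting $n\to\infty$, $\eps\downarrow0$ and $k\to\infty$ shows that \eqref{FMP} implies \eqref{SV}. If $\kappa_j<1$, use instead $\psi(x)\le2x$ and $n\E(|Y_{0,j}|\wedge\eps)\to\eps^{1-\kappa_j}/(1-\kappa_j)$.

Now let $d=1$. Since $\one\{|y|>\eps\}\le(|y|\wedge1)/(\eps\wedge1)$, stationarity and \eqref{FMP} give \eqref{AC}. Also $g(xy)/g(x)\to y^{\langle\kappa\rangle}$ as $x\to\infty$, uniformly for bounded $y$. If $X$ has spectral tail process $\Theta^X$, then $X^*$ is therefore regularly varying with $\Theta_t=(\Theta_t^X)^{\langle\kappa\rangle}$. In this case $c_0=1$, and $Q$ is the extremal cluster process of FMP.\hfill$\square$

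\medskip\noindent\textbf{Proof of Proposition \ref{prop:limit}:}
Apply Lemma \ref{lem:cluster} to $F(z)=M\wedge\psi(\sum_t(|z_t|\wedge\eps-\delta)_+)$, and let $\delta\downarrow0$ and $M\uparrow\infty$. This gives
\begin{equation}\label{fatou}
\int\psi\Big(\sum_t|z_t|\wedge\eps\Big)\nu(dz)\le\omega(\eps).
\end{equation}
Take $\eps$ so small that $\omega(\eps)<\infty$. By \eqref{intensity}, $\nu(\sup_t|z_t|>\eps)<\infty$. Hence $\|z\|_1<\infty$ for $\nu$-almost every $z$, and $\int(\|z\|_1^2\wedge1)\,d\nu<\infty$. So $\sum_i\|z_i\|_1^2<\infty$ a.s.

For real $f$ with $\int\psi(|f|)d\nu<\infty$, let $\mathcal I(f)$ be the compensated Poisson integral of $f$. Splitting at $|f|=1$ gives
\[
\E|\mathcal I(f)|\le\Big(\int\psi(|f|)\,d\nu\Big)^{1/2}+2\int\psi(|f|)\,d\nu.
\]
Let $f_\eps(z)=\sum_t\tau_\eps(z_{t,j})$. By \eqref{fatou}, $\mathcal I(f_\eps)\to0$ in $L^1$. By \eqref{intensity}, $\int(f_\eps-f_{\eps'})d\nu=e_j(\eps)-e_j(\eps')$, and therefore $L_j^{\eps'}(1)-L_j^\eps(1)=\mathcal I(f_\eps)-\mathcal I(f_{\eps'})$. So $\xi_j:=L_j^\eps(1)+\mathcal I(f_\eps)$ does not depend on $\eps$ and is the limit of $L_j^\eps(1)$.

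This representation shows that $\xi_j$ is infinitely divisible, has no Gaussian part, and has the intensity of the non-zero $J_{i,j}$ as its L\'evy measure. The tails of that measure are
\[
c_0\int_0^\infty\PP(\pm y^{1/\kappa_j}\sigma_j>x)\,y^{-2}dy=c_0\E[(\sigma_j)_\pm^{\kappa_j}]\,x^{-\kappa_j},
\]
so $\xi_j$ is $\kappa_j$-stable. If $\kappa_j>1$, \eqref{intensity} gives $\int\sum_t\chi_\eps(z_{t,j})d\nu=-e_j(\eps)$, so $\xi_j=\mathcal I(\sum_tz_{t,j})$. If $\kappa_j<1$, it gives $\sum_{i,t}|z_{i,t,j}|<\infty$ a.s., and $e_j(\eps)\to0$, so $\xi_j=\sum_iJ_{i,j}$.

Finally, $\Gamma(0)_{jj}$ and $V_{jj}$ are finite sums of Poisson points whose intensities have tails $c_0\E[\rho^{\kappa_j/2}]x^{-\kappa_j/2}$, with $\rho=\sum_tQ_{t,j}^2$ and $\rho=\sigma_j^2$ respectively. Such a sum is strictly positive and $\kappa_j/2$-stable when $\PP(\rho>0)>0$. In the first case this holds because $\E|\Theta_{0,j}|>0$.\hfill$\square$

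\medskip\noindent\textbf{Proof of Proposition \ref{prop:DM}:}
The convergence follows from Theorem \ref{thm:main}(a) and (d), since $V>0$. By Proposition \ref{prop:limit}, $\xi/\sqrt V$ is a function of the points $J_i$, and it is unchanged when they are rescaled. We may thus assume that their intensity has tails $\frac12(1\pm\beta)x^{-\kappa}$, which involve only $\kappa$ and $\beta$.

For iid data, choose $p\le1$ in $(\kappa/2,\kappa)$. Then $n(\E[|Y_0|\wedge1])^2\le n(\E|Y_0|^p)^2\to0$, so \eqref{FMP} holds if $r_n\to\infty$ slowly enough. Here $Q_t=0$ for $t\ne0$, so $\Gamma(0)=V$ and $\beta=p_+-p_-$. Part (a) of the theorem gives the stated identification.

For $\kappa\in(1,3/2)$, $\xi+\beta\kappa/(\kappa-1)$ is the sum of the $J_i$ with $|J_i|>1$ plus a centered variable of variance $\kappa/(2-\kappa)\le3$. The number of such $J_i$ is Poisson with mean one, and their absolute values are Pareto with index $\kappa>1$. The squares of the other $J_i$ have expected sum at most three. Hence $\xi+\beta\kappa/(\kappa-1)$ and $V$ are tight as $\kappa\downarrow1$, which proves the last claim.\hfill$\square$

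\medskip\noindent\textbf{Proof of Proposition \ref{prop:density}:}
Represent the clusters by Poisson points $(y_i,Q_i)$ with intensity $c_0y^{-2}dy\times\PP(Q\in\cdot)$. Fix $y_0>0$, and consider the finitely many points with $y_i>y_0$ and $\sum_tQ_{i,t,j}\ne0$. The probability that there is at least one tends to one as $y_0\downarrow0$. Given their number, these points are iid, and $y_i$ has a density and is independent of $Q_i$.

Condition on their number, assumed positive, on the $Q$-part of the first of them, and on all other Poisson points. Either ratio then has the form
\[
\frac{A+\sigma x}{(B+\rho x^2)^{1/2}},
\]
where $x=y_1^{1/\kappa_j}$ has a density, and $A$, $\sigma\ne0$, $\rho>0$ and $B$ are constants. We have $B>0$ because infinitely many other points contribute to it. The derivative in $x$ is $(\sigma B-A\rho x)(B+\rho x^2)^{-3/2}$, which has at most one zero. The conditional law of the ratio is therefore absolutely continuous. Let $y_0\downarrow0$.\hfill$\square$

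\medskip\noindent\textbf{Proof of Theorem \ref{thm:SPA}:}
Write $c_{n,j}$ for the normalizing sequence of any entry of $\Delta_t$, so that $c_{n,j}=a_{n,j}$ for the entries of $X_t$. Each is regularly varying with index less than one. For an entry of $X_t$, we have $n/a_{n,j}^2\to0$, and hence $a_{n,j}^{-2}\sum_tX_{t,j}^2=\Gamma_n(0)_{jj}+o_\PP(1)$. So every $s_{n,j}/c_{n,j}$ has a strictly positive limit in law. Part (1) follows from Theorem \ref{thm:main} and Proposition \ref{prop:density}.

If $\E\Delta_{0,j}<0$, then $T_{n,j}\pto-\infty$. This gives $T_n^{\mathrm{SPA}}\dto T$ under $\mathsf H_{\mathrm{SPA}}$. As the $R_j$ have no atoms, the distribution function $\Phi$ of $T$ is continuous on $(0,\infty)$, and $\PP(T_n^{\mathrm{SPA}}>0)\to\pi:=\PP(T>0)$.

Let $\widehat\Phi_n$ be the empirical distribution function of the subsample statistics. For $x>0$, the mean of $\widehat\Phi_n(x)$ tends to $\Phi(x)$. Its variance is $O(b_n/n+\alpha_{b_n})$, which tends to zero. So $\widehat\Phi_n(x)\pto\Phi(x)$.

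If $\pi>\eta$, choose $x_\pm>0$ with $\Phi(x_\pm)=1-\eta\pm\delta$ for a small $\delta>0$. Then $\PP(x_-\le C_n\le x_+)\to1$, so all limit points of the rejection probability lie within $\delta$ of $\eta$. If $\pi\le\eta$, the upper limit of the rejection probability is at most $\pi$, because $C_n\ge0$. For $0<\delta<\pi$, choose $x_+>0$ with $\Phi(x_+)=1-\pi+\delta$. Then $\PP(C_n\le x_+)\to1$, so the lower limit is at least $\pi-\delta$. This proves (2).

For (3), let $\rho_n$ be the maximum of $n/c_{n,j}$ over the $j$ with $\E\Delta_{0,j}>0$. By the first paragraph, $T_n^{\mathrm{SPA}}/\rho_n$ is bounded away from zero and infinity in probability. By Markov's inequality, $\PP(C_n>M\rho_{b_n})\le\eta^{-1}\PP(T_{b_n}^{\mathrm{SPA}}>M\rho_{b_n})$, so $C_n=O_\PP(\rho_{b_n})$. Potter's bounds give $\rho_{b_n}/\rho_n\to0$, and (3) follows.\hfill$\square$

\end{document}
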